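\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tA}{\tilde A}
\newcommand{\tb}{\tilde b}
\newcommand{\tR}{\tilde R}
\newcommand{\xls}{x_{\rm LS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Note on the Exact Horizon and the Concentration of Randomized Kaczmarz for Doubly-Noisy Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
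\maketitle

\begin{abstract}
When both the matrix and the right-hand side of a linear system are noisy, the randomized Kaczmarz (RK) algorithm stalls at some distance from the noiseless solution. Bergou, Boucherouite, Dutta, Li, and Ma bounded this distance from above, in mean square, by a horizon that involves the smallest singular value of the noisy matrix. We show that the iterates concentrate near a sphere around the noiseless solution. The radius of the sphere is the exact horizon. It never exceeds the earlier bound, can be smaller by an arbitrary factor, and has two-sided estimates in terms of leverage scores. After a geometrically decaying transient, the distance to the sphere is at most $10\gamma t$ with probability at least $1-6e^{-t}$, where $\gamma$ is the largest normalized least squares residual of a single equation. This holds for every system, with no factor depending on dimension or conditioning, and the exponential tail is optimal. It follows from a concentration inequality for all convex Lipschitz functions of the iterates. We also improve the decay rate of the transient, and find the asymptotic error for rotation-invariant random systems.
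\end{abstract}

\section{Introduction}

Linear systems from tomography, inverse problems, and regression are often so large that a solver can handle only a few equations at a time. Their data are also inexact. The right-hand side is measured, and the matrix comes from a calibrated instrument, a discretized model, or further measurements. Thus, behind the computation there is a consistent system
\begin{equation}\label{eq:clean}
Ax=b,\qquad A\in\R^{m\times n},
\end{equation}
with solution $\xls=A^\dagger b$, while the solver sees only the \emph{doubly-noisy} system
\begin{equation}\label{eq:noisy}
\tA x\approx\tb,\qquad \tA=A+E,\quad \tb=b+\epsilon,
\end{equation}
which may have no solution.

Let $\tilde a_1^\top,\dots,\tilde a_m^\top$ be the rows of $\tA$. The randomized Kaczmarz algorithm (RK) \cite{SV} computes
\begin{equation}\label{eq:rk}
x_{k+1}=x_k+\frac{\tb_{i(k)}-\tilde a_{i(k)}^\top x_k}{\|\tilde a_{i(k)}\|^2}\,\tilde a_{i(k)},
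\end{equation}
where the indices are independent and $i(k)=i$ with probability $p_i=\|\tilde a_i\|^2/\|\tA\|_F^2$. Zero rows are never sampled, so we assume that there are none.

Bergou et al.\ \cite[Theorem 3.1]{B1} proved that, for suitable $x_0$, the error $\EE\|x_k-\xls\|^2$ is at most a geometrically decaying term plus the \emph{convergence horizon} $\|E\xls-\epsilon\|^2/\sigma_{\min}^2(\tA)$. This is an upper bound on an average over runs. In their experiments it exceeds the observed error by a factor between 12 and 20 \cite[Table 2]{B1}. In this paper, we bound the error of a single run from above and from below, around its exact limiting level.

\subsection{Contributions and organization}
Sections~\ref{sec:notation} and~\ref{sec:lit} fix the notation and review earlier work. Section~\ref{sec:second} uses second moments to identify the horizon and the speed at which it is reached. Section~\ref{sec:main} proves the main result and shows that its tail bound is sharp. Section~\ref{sec:num} treats random systems and compares the outcome with published experiments.

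Our contributions are the following; see also Table~\ref{tab}.
\begin{itemize}
\item For every doubly-noisy system and every starting point, $\|x_k-\xls\|$ concentrates around the exact horizon $h$, with exponential tails. The scale of the fluctuations is the residual of one equation, whatever the size or conditioning of $\tA$; see Theorem~\ref{thm:main}(I).
\item More generally, every convex Lipschitz function of $x_k$ concentrates, at every iteration; see Theorem~\ref{thm:main}(II).
\item We estimate $h$ from both sides by leverage scores, and improve the exponent of the transient by a factor of up to two; see Theorem~\ref{thm:mse}. The horizon of \cite{B1} can be reduced by an arbitrary factor even if its transient term is left unchanged; see Theorem~\ref{thm:same}.
\item For rotation-invariant random systems, we obtain an asymptotically exact formula for the error of a single run; see Corollary~\ref{cor:random}.
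\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{cccc}
\toprule
Quantity & Convergence rate & Convergence horizon & Reference\\
\midrule
$\EE\|x_k-\xls\|^2$ & $1-1/\tR$ & $\le\|\tA d\|^2/\sigma_{\min}^2(\tA)+\tR\nu$ & \cite{B1}\\
$\EE\|x_k-\hat x\|^2$ & $1-1/\tR$ & $\le\tR\nu$ & \cite{B2}\\
\midrule
$\EE\|x_k-\xls\|^2$ & $1-1/\tR$ & $\le5\|d\|^2+6\mu\nu$ & Theorem~\ref{thm:same}\\
$(\EE\|x_k-\xls\|^2)^{1/2}$ & $(1-2/(\tR+\mu))^{1/2}$ & $=h\le(\|d\|^2+\mu\nu)^{1/2}$ & Theorem~\ref{thm:mse}\\
$\|x_k-\xls\|$ & $(1-2/(\tR+\mu))^{1/2}$ & $h\pm10\gamma t$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Bounds for RK on \eqref{eq:noisy}, in the notation of Section~\ref{sec:notation}. We always have $\mu\le\tR$. The first and third rows require $x_0-\xls\in{\rm range}(\tA^\top)$. The last row holds with probability at least $1-6e^{-t}$.}\label{tab}
\end{table}

\subsection{Notation}\label{sec:notation}
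We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the least nonzero singular value, and $\preceq$ for the semidefinite order. Let
\[
\cV={\rm range}(\tA^\top),\qquad r={\rm rank}(\tA),\qquad \tR=\|\tA^\dagger\|^2\|\tA\|_F^2,\qquad \rho=1-1/\tR .
\]
The data and $x_0$ are deterministic, except in Section~\ref{sec:num}. The least squares solution of \eqref{eq:noisy} nearest to $x_0$ is $\hat x=\tA^\dagger\tb+(I-\tA^\dagger\tA)x_0$. Its error is
\[
d=\hat x-\xls=\tA^\dagger(\epsilon-E\xls)+(I-\tA^\dagger\tA)(x_0-\xls).
\]
We measure residuals by
\[
\nu=\frac{\|\tb-\tA\hat x\|^2}{\|\tA\|_F^2},\qquad
\gamma(x)=\max_i\frac{|\tb_i-\tilde a_i^\top x|}{\|\tilde a_i\|},\qquad \gamma=\gamma(\hat x).
\]
The leverage scores are $\ell_i=(\tA\tA^\dagger)_{ii}$. We put $\mu=\max_i\ell_i/p_i$ and $\mu_-=\min_i\ell_i/p_i$.

For a random index $i$ with law $(p_i)$, let
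\[
u=\frac{\tilde a_i}{\|\tilde a_i\|},\qquad P=uu^\top,\qquad s(x)=\frac{\tb_i-\tilde a_i^\top x}{\|\tilde a_i\|},\qquad T(x)=x+s(x)u .
\]
Thus $T$ is one step of RK, an affine map with linear part $I-P$. Set $H=\EE P=\tA^\top\tA/\|\tA\|_F^2$. Then
\begin{equation}\label{eq:basic}
s(x)=s(y)-u^\top(x-y),\qquad \EE[s(\hat x)u]=0,\qquad \EE[s(\hat x)^2]=\nu,
\end{equation}
where the middle identity expresses the normal equations. On $\cV$, the matrix $H$ has trace $1$ and least eigenvalue $1/\tR$, and $u^\top H^{-1}u=\ell_i/p_i$. Since $\sum_i\ell_i=r$, we have $1\le\mu_-\le r\le\mu\le\tR$. Finally, $\bar x_k=\EE x_k$ and $C_k=\Cov(x_k)$.

\subsection{Brief literature review}\label{sec:lit}
Strohmer and Vershynin \cite{SV} proved linear convergence of RK for consistent systems. Needell \cite{N} and Zouzias and Freris \cite{ZF} obtained horizons for noise in $b$, and Bergou et al.\ \cite{B1} allowed noise in $A$. The sequel \cite{B2} admits arbitrary starting and reference points, and its best horizon is $\tR\nu$, attained at $\hat x$. Gan and Wu \cite{GW} also remove the restriction on $x_0$, bound $\|\EE x_k-\xls\|$, and treat block and extended variants. The mean square horizons for RK in these papers all involve $\sigma_{\min}^{-2}$. One can also modify the algorithm so that it converges to $\hat x$ \cite{ZF,EGW}; here we keep \eqref{eq:rk} as it is.

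Wang, Agaskar, and Lu \cite{WAL} expressed the mean square error of noisy RK and its limit exactly, through matrices of order $n^2$. So the existence of an exact horizon is not new. The covariance operator used in Section~\ref{sec:second} and its monotonicity are standard for stochastic gradient descent (SGD) on least squares \cite{DB,J1}. In particular, our bounds $C_k\preceq\gamma_k^2I$ and $V\le r\gamma^2$ below are of the type found in \cite{J1}, and $\mu$ is the statistical condition number of \cite{J2}.

Anderson et al.\ \cite{ACHLR} proved variance and tail bounds for RK on consistent systems. For constant-step SGD and linear stochastic approximation, the high-probability bounds of \cite{MG,DMN} depend on strong convexity or stability constants. Our main result has no such dependence. Its model is concentration for convex functions of independent bounded variables \cite{T,BG}, but the coordinates of $x_k$ are dependent, and those results do not apply. The proof borrows three classical devices: backward composition of random maps \cite{DF}, the telescoping identity of the Kaczmarz method \cite{KM}, and the stopping argument of the martingale John--Nirenberg inequality \cite{G}. The new part is the variance estimate, which rests on Lemma~\ref{lem:key}.

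\section{Second-Moment Analysis}\label{sec:second}
In this section, we see what the first two moments reveal about the horizon. Since $x_k-\hat x\in\cV$ for all $k$, we regard $I$, $H$, $P$, and covariance matrices as operators on $\cV$ throughout the section. We first record the bounds to be improved.

\begin{theorem}[{\cite[Theorem 3.1]{B1}, \cite[Theorem 5]{B2}}]\label{thm:old}
Let $x_k$ be given by \eqref{eq:rk}.
\begin{enumerate}
\item[(I)] If $x_0-\xls\in\cV$, then
$\displaystyle\EE\|x_k-\xls\|^2\le\rho^k\|x_0-\xls\|^2+\frac{\|E\xls-\epsilon\|^2}{\sigma_{\min}^2(\tA)}$.
\item[(II)] For every $x_0$, we have $\EE\|x_k-\hat x\|^2\le\rho^k\|x_0-\hat x\|^2+\tR\nu$.
\end{enumerate}
\end{theorem}

For symmetric $Z$, define
\[
\Phi(Z)=\EE[(I-P)Z(I-P)]=Z-HZ-ZH+\EE[(u^\top Zu)P].
\]
The map $\Phi$ preserves $\preceq$ and is self-adjoint for the trace inner product. Put $Y_j=\Phi^j(I)$. Since $\Phi(I)=I-H\preceq\rho I$, we have $Y_{j+1}\preceq\rho Y_j$. Hence $\Gamma=\sum_{j\ge0}\Phi^j=({\rm id}-\Phi)^{-1}$ exists, preserves $\preceq$, is self-adjoint, and satisfies $\Gamma(H)=I$. Let
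\[
X=\Gamma(I)=\sum_{j\ge0}Y_j,\qquad N(x)=\Cov(s(x)u).
\]
Note that $N(x)\preceq\EE[s(x)^2P]\preceq\gamma(x)^2H$. The next lemma collects the standard moment recursions.

\begin{lemma}\label{lem:mom}
We have $\bar x_k-\hat x=(I-H)^k(x_0-\hat x)$ and $C_{k+1}=\Phi(C_k)+N(\bar x_k)$. If $\hat x_k$ denotes the run that starts at $\hat x$ and uses the same rows as $x_k$, then $\EE\|x_k-\hat x_k\|^2=(x_0-\hat x)^\top Y_k(x_0-\hat x)$.
\end{lemma}

\begin{proof}
The formula for the mean follows from \eqref{eq:basic}. With $u,s,P$ belonging to the row $i(k)$,
\begin{equation}\label{eq:centered}
x_{k+1}-\bar x_{k+1}=(I-P)(x_k-\bar x_k)+\bigl(s(\bar x_k)u-\EE[s(\bar x_k)u]\bigr).
\end{equation}
The two terms are uncorrelated, because $x_k-\bar x_k$ is centered and independent of $i(k)$. This gives the covariance recursion. The last claim follows by successive conditioning from $x_{k+1}-\hat x_{k+1}=(I-P)(x_k-\hat x_k)$.
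\end{proof}

Next, we estimate $X$ and $Y_k$ through the leverage scores.

\begin{proposition}\label{prop:X}
Let $\theta=2/(\tR+\mu)$ and $\delta_k=\min\{\rho^k,\ e(1-\theta)^k\}$. Then
\[
\tfrac12(H^{-1}+\mu_-I)\preceq X\preceq\tfrac12(H^{-1}+\mu I),\qquad Y_k\preceq\delta_kI .
\]
In particular, $\mu_-\le u^\top Xu\le\mu$ for every row.
\end{proposition}

\begin{proof}
For $Z_c=\frac12(H^{-1}+cI)$, the definition of $\Phi$ gives
\[
Z_c-\Phi(Z_c)=I+\tfrac12\EE[(c-u^\top H^{-1}u)P].
\]
This is $\succeq I$ for $c=\mu$ and $\preceq I$ for $c=\mu_-$. Applying $\Gamma$ yields the bounds on $X$.

We already know that $Y_k\preceq\rho^kI$. Since $X\preceq\theta^{-1}I$, we have $\Phi(X)=X-I\preceq(1-\theta)X$, and therefore
\[
\sum_{j\ge l}Y_j=\Phi^l(X)\preceq\theta^{-1}(1-\theta)^lI .
\]
Let $q=\lfloor1/\theta\rfloor\ge1$. The function $t(1-t)^{q-1}$ increases on $[0,1/q]$, and $\frac1{q+1}<\theta\le\frac1q$. Hence
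\[
q\theta(1-\theta)^{q-1}\ge\Bigl(\frac q{q+1}\Bigr)^q\ge\frac1e .
\]
If $k\ge q-1$, then, as the $Y_j$ decrease,
\[
Y_k\preceq\frac1q\sum_{j=k-q+1}^kY_j\preceq\frac{(1-\theta)^{k-q+1}}{q\theta}I\preceq e(1-\theta)^kI .
\]
If $k<q-1$, then $e(1-\theta)^k\ge eq\theta(1-\theta)^{q-1}\ge1$, and $Y_k\preceq I$ suffices.
\end{proof}

We can now define the exact horizon $h$ and the transient $\tau_k$:
\begin{equation}\label{eq:h}
V=\EE[s(\hat x)^2\,u^\top Xu],\qquad h=\sqrt{\|d\|^2+V},\qquad \tau_k=\sqrt{\delta_k}\,\bigl(\|x_0-\hat x\|+\sqrt V\bigr).
\end{equation}

\begin{theorem}\label{thm:mse}
For every $x_0$ and $k$,
\[
\Bigl|\bigl(\EE\|x_k-\xls\|^2\bigr)^{1/2}-h\Bigr|\le\tau_k,\qquad\text{and}\qquad \mu_-\nu\le V\le\min\{\mu\nu,\ r\gamma^2\}.
\]
\end{theorem}

\begin{proof}
Let $C=\Gamma(N(\hat x))$, so that $\tr C=\tr(XN(\hat x))=V$. By Lemma~\ref{lem:mom}, $\hat x_k$ has mean $\hat x$ and covariance $C-\Phi^k(C)$. Thus $h_k^2:=\EE\|\hat x_k-\xls\|^2=h^2-\tr(Y_kC)$. Proposition~\ref{prop:X} and Lemma~\ref{lem:mom} give
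\begin{equation}\label{eq:couple}
0\le h-h_k\le\sqrt{\delta_kV},\qquad \EE\|x_k-\hat x_k\|^2\le\delta_k\|x_0-\hat x\|^2 .
\end{equation}
The first claim follows from the triangle inequality in $L^2$. The bounds $\mu_-\nu\le V\le\mu\nu$ follow from $\mu_-\le u^\top Xu\le\mu$. Finally, $C\preceq\gamma^2\Gamma(H)=\gamma^2I$, so $V\le r\gamma^2$.
\end{proof}

\begin{remark}\label{rem:compare}
Let $x_0-\xls\in\cV$, so that $d\in\cV$. The decomposition $\epsilon-E\xls=\tA d+(\tb-\tA\hat x)$ is orthogonal. Therefore
\[
h^2\le\|d\|^2+\mu\nu\le\frac{\|\tA d\|^2}{\sigma_{\min}^2(\tA)}+\tR\nu=\frac{\|E\xls-\epsilon\|^2}{\sigma_{\min}^2(\tA)} .
\]
The gain is unbounded. For small $c>0$, let $\tA=A$ contain each of the rows $(\sqrt{1-c^2},\pm c)$ twice, and let $\epsilon\ne0$ be orthogonal to ${\rm range}(A)$. Then $d=0$ and $\mu_-=\mu=2$. Hence $h^2=2\nu$, while both horizons in Theorem~\ref{thm:old} equal $\nu/c^2$.

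As for the rate, $1/\tR\le\theta<2/\tR$, and $\theta\tR\to2$ when $\mu/\tR\to0$. No larger gain is possible, since Jensen's inequality gives $\|Y_k\|\ge\rho^{2k}$.
\end{remark}

\begin{remark}
The horizon can be computed without matrices of order $n^2$. Let $\mathcal K(Z)$ be the solution $Z'$ of $HZ'+Z'H=\EE[(u^\top Zu)P]$, namely $Z'=\int_0^\infty e^{-tH}\EE[(u^\top Zu)P]e^{-tH}\,dt$. Then $\mathcal K$ preserves $\preceq$, $\tr(H\mathcal K(Z))=\frac12\tr(HZ)$, and $X=\frac12H^{-1}+\mathcal K(X)$. Iterate $X_{J+1}=\frac12H^{-1}+\mathcal K(X_J)$ from $X_0=0$. Then $X-X_J=\mathcal K^J(X)\succeq0$ and $\tr(H(X-X_J))=2^{-J}\tr(HX)=2^{-J}r$. It follows that
\[
0\preceq X-X_J\preceq2^{-J}rH^{-1}\preceq2^{1-J}rX .
\]
So $J$ steps give $V$ with relative error at most $2^{1-J}r$. In the basis of right singular vectors, each step costs $O(mr^2)$ operations.
\end{remark}

Squaring the estimate of Theorem~\ref{thm:mse} produces a cross term, so for small $k$ it may be weaker than Theorem~\ref{thm:old}(I). The next result keeps the hypothesis and the transient term of that theorem. One may therefore use the smaller of the two horizons at every iteration.

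\begin{theorem}\label{thm:same}
If $x_0-\xls\in\cV$, then for every $k$,
\[
\EE\|x_k-\xls\|^2\le\rho^k\|x_0-\xls\|^2+5\|d\|^2+6\mu\nu .
\]
\end{theorem}

\begin{proof}
If $r=1$, the horizon in Theorem~\ref{thm:old}(I) equals $\|d\|^2+\nu$, and we are done. Let $r\ge2$ and $v_l=\bar x_l-\hat x$. By Lemma~\ref{lem:mom},
\[
\EE\|x_k-\xls\|^2=\|v_k+d\|^2+\sum_{j+l=k-1}\tr\bigl(Y_jN(\bar x_l)\bigr).
\]
Put $c_j=\sum_{i=0}^j\rho^i$. If $c_j\le4\mu$, we use $Y_j\preceq\rho^jI$ and \eqref{eq:basic} to get
\[
\tr(Y_jN(\bar x_l))\le\rho^j\bigl(\nu+v_l^\top H(I-H)v_l\bigr).
\]
If $c_j>4\mu$, then $\rho^{-j}c_jY_j\preceq\sum_{i\le j}Y_i\preceq X$ shows that $u^\top Y_ju\le\rho^j/4$. Hence
\[
\tr(Y_jN(\bar x_l))\le\EE[(s(\hat x)-u^\top v_l)^2u^\top Y_ju]\le2\EE[s(\hat x)^2u^\top Y_ju]+\tfrac12\rho^jv_l^\top Hv_l .
\]
The terms without $v_l$ add up to at most $4\mu\nu+2V\le6\mu\nu$.

We treat the remaining terms in an eigenbasis of $H$. Fix an eigenvalue $\lambda$, and let $y,z$ be the corresponding coordinates of $v_0,d$. Put
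\[
a=1-\lambda\in[0,\rho],\qquad \omega=\lambda\max\{a,\tfrac12\},\qquad \beta=\sum_{j+l=k-1}\rho^ja^{2l}.
\]
It suffices to prove that $(a^ky+z)^2+\omega\beta y^2\le\rho^k(y+z)^2+5z^2$. Since $\rho^k-a^{2k}=(\rho-a^2)\beta$, the right side minus the left side equals
\begin{equation}\label{eq:quad}
(\rho-a^2-\omega)\beta y^2+2(\rho^k-a^k)yz+(4+\rho^k)z^2 .
\end{equation}
If $\lambda\le\frac12$, then $\rho-a^2-\omega=\rho-a$. If $\lambda>\frac12$, then $\tr H=1$ and $r\ge2$ force $\rho\ge\lambda$. In that case $\rho-a\ge2\lambda-1$, so
\[
\rho-a^2-\omega=\rho-a-\lambda(\lambda-\tfrac12)\ge\tfrac12(\rho-a).
\]
Moreover, $(\rho^k-a^k)^2\le\rho^{2k}-a^{2k}\le2(\rho-a)\beta$. In both cases, \eqref{eq:quad} is therefore at least $\bigl(\frac12(\rho^k-a^k)y+2z\bigr)^2\ge0$.
\end{proof}

\section{Main Results}\label{sec:main}
The results of Section~\ref{sec:second} share two limitations with Theorem~\ref{thm:old}. (\emph{i}) They give no lower bound for an individual run. (\emph{ii}) Through Markov's inequality, they give an upper bound with failure probability $e^{-t}$ only after the radius is multiplied by $e^{t/2}$. This raises the question: \emph{How far can a single run be from the horizon?} Theorem~\ref{thm:main} shows that the deviation is of the order of one Kaczmarz step taken from $\hat x$. It requires nothing of $E$, $\epsilon$, or $x_0$.

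\begin{theorem}\label{thm:main}
Let $x_k$, $k\ge1$, be the iterate of RK for \eqref{eq:noisy} from an arbitrary $x_0$, and let $t\ge0$.
\begin{enumerate}
\item[(I)] With $h$ and $\tau_k$ as in \eqref{eq:h},
\begin{equation}\label{eq:shell}
\PP\Bigl(\bigl|\|x_k-\xls\|-h\bigr|>10\gamma t+e^{t/2}\tau_k\Bigr)\le6e^{-t},
\end{equation}
and $\EE\bigl(\|x_k-\xls\|-h\bigr)^2\le(6\gamma+\tau_k)^2$.
\item[(II)] Let $\gamma_k=\max_{0\le l<k}\gamma(\bar x_l)$. For every convex $1$-Lipschitz function $f:\R^n\to\R$,
\begin{equation}\label{eq:convex}
\Var f(x_k)\le18\gamma_k^2,\qquad \PP\bigl(|f(x_k)-\EE f(x_k)|>10\gamma_kt\bigr)\le e^{1-t}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof reveals the sampled rows in reverse order, beginning with the one used last. From now on, matrices act on $\R^n$. Let $(T_j,u_j,s_j,P_j)$, $j\ge1$, be independent copies of $(T,u,s,P)$. Let $\cF_j$ be the $\sigma$-field generated by the first $j$ copies, and write $\EE_j=\EE[\,\cdot\mid\cF_j]$. All random variables below take finitely many values. Define
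\[
S_j=T_1\circ\cdots\circ T_j,\qquad M_j=(I-P_1)\cdots(I-P_j),\qquad D_j=M_{j-1}u_j,
\]
with $S_0$ and $M_0$ equal to the identity. Then $S_j(x_0)$ has the law of $x_j$. The map $S_j$ is affine with linear part $M_j$, and $\|D_j\|\le1$. Since $D_jD_j^\top=M_{j-1}M_{j-1}^\top-M_jM_j^\top$, we have, for every choice of rows,
\begin{equation}\label{eq:tele}
S_j(x)=S_{j-1}(x)+s_j(x)D_j,\qquad \sum_{j=1}^kD_jD_j^\top=I-M_kM_k^\top\preceq I .
\end{equation}
We need one more lemma. It limits the total correlation that one random variable can have with the intermediate iterates.

\begin{lemma}\label{lem:key}
Let $K=k-1$ and $w_j=T_{j+1}\circ\cdots\circ T_K(x_0)-\bar x_{K-j}$ for $0\le j\le K$, so that $w_K=0$. Let $\varphi$ be a real $\cF_K$-measurable random variable, and put $\alpha_j=\EE_j[\varphi w_j]$. Then
\[
Q:=\sum_{j=0}^K\EE[\alpha_j^\top H\alpha_j]\le4\gamma_k^2\,\EE\varphi^2 .
\]
\end{lemma}

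\begin{proof}
As in \eqref{eq:centered}, for $1\le j\le K$ we have
\[
w_{j-1}=(I-P_j)w_j+\xi_j,\qquad \xi_j=s_j(\bar x_{K-j})u_j-\EE[s(\bar x_{K-j})u].
\]
The vector $\xi_j$ is centered, $\cF_j$-measurable, and independent of $\cF_{j-1}$. Its covariance is $N(\bar x_{K-j})\preceq\gamma_k^2H$. Define $\cF_j$-measurable vectors $\zeta_j$ and a number $Q'$ by
\[
\zeta_0=H\alpha_0,\qquad \zeta_j=(I-P_j)\zeta_{j-1}+H\alpha_j,\qquad Q'=\sum_{j=0}^K\EE[\zeta_j^\top H\zeta_j].
\]
The two recursions give $\zeta_{j-1}^\top w_{j-1}=\zeta_j^\top w_j-\alpha_j^\top Hw_j+\zeta_{j-1}^\top\xi_j$. Summing over $j$ and using $w_K=0$, we obtain
\[
\sum_{j=0}^K\alpha_j^\top Hw_j=\sum_{j=1}^K\zeta_{j-1}^\top\xi_j .
\]
Multiply by $\varphi$ and take expectations. The left side gives $Q$. The sum on the right consists of martingale differences, so its second moment is at most $\gamma_k^2Q'$. By the Cauchy--Schwarz inequality,
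\begin{equation}\label{eq:Q}
Q^2\le\gamma_k^2\,Q'\,\EE\varphi^2 .
\end{equation}

It remains to show that $Q'\le4Q$. For $j\ge1$,
\[
\|\zeta_j\|^2-2\zeta_j^\top H\alpha_j\le\|\zeta_j-H\alpha_j\|^2=\|\zeta_{j-1}\|^2-(u_j^\top\zeta_{j-1})^2,
\]
and for $j=0$ the left side is at most $0$. Taking expectations and summing gives
\[
\EE\|\zeta_K\|^2+\sum_{j=0}^{K-1}\EE[\zeta_j^\top H\zeta_j]\le2\sum_{j=0}^K\EE[\zeta_j^\top H\alpha_j]\le2\sqrt{QQ'} .
\]
Since $H\preceq I$, the left side is at least $Q'$. Hence $Q'\le4Q$, and \eqref{eq:Q} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove (II) in Steps 1--4 and deduce (I) in Step 5.

\emph{Step 1: martingale decomposition.} Let $\pi_l$ be the law of $x_l$. Put $W=S_k(x_0)$ and $W'=S_{k-1}(x_0)$. Define
\[
G_j=\EE_jf(W)=\int f(S_j(x))\,d\pi_{k-j}(x),\qquad
\Delta_j=\int\bigl[f(S_j(x))-f(S_{j-1}(x))\bigr]d\pi_{k-j}(x),
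\]
for $0\le j\le k$ and $1\le j\le k$, respectively. Since $G_j-\Delta_j$ is $\cF_{j-1}$-measurable, we have $G_j-G_{j-1}=\Delta_j-\EE_{j-1}\Delta_j$. Therefore
\begin{equation}\label{eq:varsum}
\Var f(x_k)=\sum_{j=1}^k\EE(G_j-G_{j-1})^2\le\sum_{j=1}^k\EE\Delta_j^2 .
\end{equation}
By Lemma~\ref{lem:mom}, the identity $\Phi(I)+H=I$, and induction, $C_l\preceq\gamma_k^2I$ for $l\le k$. Thus, for $1\le j\le k$,
\begin{equation}\label{eq:step}
\int s_j(x)^2\,d\pi_{k-j}(x)=s_j(\bar x_{k-j})^2+u_j^\top C_{k-j}u_j\le2\gamma_k^2 .
\end{equation}
Choose a subgradient $g(y)$ of $f$ at each point $y$; then $\|g(y)\|\le1$. Convexity and \eqref{eq:tele} give $L_j\le\Delta_j\le U_j$, where
\[
L_j=\int s_j(x)\,g(S_{j-1}(x))^\top D_j\,d\pi_{k-j}(x),\qquad
U_j=\int s_j(x)\,g(S_j(x))^\top D_j\,d\pi_{k-j}(x).
\]
In particular, $\Delta_j^2\le L_j^2+U_j^2$.

\emph{Step 2: the terms $U_j$.} By the Cauchy--Schwarz inequality and \eqref{eq:step}, $U_j^2\le2\gamma_k^2\,\EE_j[(g(W)^\top D_j)^2]$. Hence, by \eqref{eq:tele},
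\[
\sum_{j=1}^k\EE U_j^2\le2\gamma_k^2\,\EE\sum_{j=1}^k(g(W)^\top D_j)^2\le2\gamma_k^2 .
\]

\emph{Step 3: the terms $L_j$.} We have $W'=S_{j-1}(\bar x_{k-j}+w_{j-1})$. The argument $\bar x_{k-j}+w_{j-1}$ has law $\pi_{k-j}$ and is independent of $\cF_{j-1}$. Put $g_j=\EE_jg(W')$ for $j\le k$, and $B_j=\EE_j[g(W')w_j^\top]$ for $j<k$. Expanding $s_j(x)$ around $\bar x_{k-j}$ by \eqref{eq:basic}, we get
\begin{equation}\label{eq:L}
L_j=s_j(\bar x_{k-j})\,g_{j-1}^\top D_j-D_j^\top B_{j-1}u_j .
\end{equation}
For the first term, write
\[
g_{j-1}^\top D_j=\EE_j[g(W')^\top D_j]-(g_j-g_{j-1})^\top D_j .
\]
Jensen's inequality and \eqref{eq:tele} give $\sum_j\EE(\EE_j[g(W')^\top D_j])^2\le1$. Since $(g_j)$ is a martingale in the unit ball, $\sum_j\EE\|g_j-g_{j-1}\|^2\le1$. By Minkowski's inequality,
\[
\sum_{j=1}^k\EE\bigl(s_j(\bar x_{k-j})\,g_{j-1}^\top D_j\bigr)^2\le4\gamma_k^2 .
\]
For the second term, $u_j$ is independent of $B_{j-1}$. Applying Lemma~\ref{lem:key} with $\varphi$ equal to each coordinate of $g(W')$ and summing, we find
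\[
\sum_{j=1}^k\EE(D_j^\top B_{j-1}u_j)^2\le\sum_{j=1}^k\EE\|B_{j-1}u_j\|^2=\sum_{j=0}^{k-1}\EE\tr(B_jHB_j^\top)\le4\gamma_k^2 .
\]
So \eqref{eq:L} and Minkowski's inequality give $\sum_j\EE L_j^2\le16\gamma_k^2$. With Step 2 and \eqref{eq:varsum}, this proves $\Var f(x_k)\le18\gamma_k^2$.

\emph{Step 4: the tail.} We may assume $\gamma_k>0$. By \eqref{eq:tele} and \eqref{eq:step}, $|\Delta_j|\le\sqrt2\gamma_k$, so $|G_j-G_{j-1}|\le3\gamma_k$. This bound and the variance bound hold, with the same $\gamma_k$, for the martingale built from any convex $1$-Lipschitz function and any number $k'\le k$ of steps. We claim that all these martingales satisfy
\begin{equation}\label{eq:JN}
\PP\Bigl(\max_j|G_j-G_0|>10\gamma_kq\Bigr)\le e^{-q},\qquad q=0,1,2,\dots
\end{equation}
This is trivial for $q=0$. Assume it for $q$, and let $J$ be the first index with $|G_J-G_0|>7\gamma_k$. By Kolmogorov's maximal inequality, such an index exists with probability at most $18/49<1/e$. When it exists, $|G_J-G_0|\le10\gamma_k$. On the event $\{J=j\}$ and conditionally on $\cF_j$, the sequence $(G_{j+l})_l$ is the martingale built from $k'-j$ steps and the convex $1$-Lipschitz function $f\circ S_j$. It therefore moves more than $10\gamma_kq$ away from $G_j$ with conditional probability at most $e^{-q}$. This proves \eqref{eq:JN} for $q+1$. Taking $q=\lfloor t\rfloor$ completes the proof of (II).

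\emph{Step 5: proof of (I).} The run $\hat x_k$ has constant mean $\hat x$, so (II) applies to it with $\gamma_k=\gamma$. Let $\psi=\|\hat x_k-\xls\|$, and recall that $\EE\psi^2=h_k^2$. Then
\[
0\le h_k-\EE\psi\le\sqrt{\Var\psi}\le\sqrt{18}\,\gamma\le5\gamma .
\]
Hence $\EE(\psi-h_k)^2\le2\Var\psi\le36\gamma^2$. Also, for $t\ge\frac12$,
\[
\PP(|\psi-h_k|>10\gamma t)\le\PP\bigl(|\psi-\EE\psi|>10\gamma(t-\tfrac12)\bigr)\le e^{3/2-t},
\]
and the resulting bound is trivial for $t<\frac12$. Now
\[
\bigl|\|x_k-\xls\|-h\bigr|\le|\psi-h_k|+\bigl(\|x_k-\hat x_k\|+h-h_k\bigr).
\]
By \eqref{eq:couple}, the term in parentheses has $L^2$ norm at most $\tau_k$. This gives the mean square estimate. By Markov's inequality, the same term exceeds $e^{t/2}\tau_k$ with probability at most $e^{-t}$. Since $e^{3/2}+1<6$, we obtain \eqref{eq:shell}.
\end{proof}

\begin{remark}
Part (II) also covers the largest coordinate error $\|x_k-\xls\|_\infty$ and the scaled residual $\|Ax_k-b\|/\|A\|$. It applies before the horizon is reached, and to consistent systems. By Lemma~\ref{lem:mom}, $\gamma_k$ is an explicit deterministic quantity.
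\end{remark}

The proofs of Theorems~\ref{thm:mse} and~\ref{thm:main} use $\xls$ only as a fixed reference point. Replacing it by $\hat x$ makes $d=0$ and gives a high-probability improvement of Theorem~\ref{thm:old}(II).

\begin{corollary}
For every $x_0$, $k\ge1$, and $t\ge0$, with probability at least $1-6e^{-t}$,
\[
\sqrt{\mu_-\nu}-10\gamma t-e^{t/2}\tau_k\le\|x_k-\hat x\|\le\min\{\sqrt{\mu\nu},\,\gamma\sqrt r\}+10\gamma t+e^{t/2}\tau_k .
\]
\end{corollary}

Up to the transient, the iterate thus lies within $\gamma(\sqrt r+10t)$ of the least squares solution, however ill-conditioned $\tA$ is. At a comparable confidence level, Theorem~\ref{thm:old}(II) and Markov's inequality give the radius $e^{t/2}(\tR\nu)^{1/2}$.

\paragraph{Multiplicative Noise.} Since the perturbation of $A$ was arbitrary, our results also strengthen \cite[Corollary 3.6]{B1}.

\begin{corollary}
Let $\tA=(I_m+E)A(I_n+F)$ with $E\in\R^{m\times m}$ and $F\in\R^{n\times n}$. Then Theorems~\ref{thm:mse}, \ref{thm:same}, and~\ref{thm:main} hold with
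\[
d=\tA^\dagger\bigl(\epsilon-(EA+AF+EAF)\xls\bigr)+(I-\tA^\dagger\tA)(x_0-\xls).
\]
\end{corollary}

\subsection{Sharpness of the tail bound}
Convex Lipschitz functions of independent bounded variables have Gaussian tails \cite{T}, so one might expect $e^{-t^2}$ in Theorem~\ref{thm:main}. This fails already in the plane. We have not optimized the numerical constants, but the scale $\gamma$ and the exponential decay cannot be improved in general.

\begin{proposition}
For every $t\ge0$, there is a $3\times2$ system with $\gamma=1$ such that RK started at $x_0=0$ satisfies $\PP(\|x_k-\xls\|>h+\gamma t)\ge e^{-t-6}$ for all large $k$.
\end{proposition}

\begin{proof}
For small $c>0$, take $b=0$ and
\[
\tA=A=\begin{pmatrix}\sqrt{1-c^2}&c\\-\sqrt{1-c^2}&c\\0&\sqrt{2c}\end{pmatrix},\qquad
\tb=\begin{pmatrix}1\\1\\-\sqrt{2c}\end{pmatrix}.
\]
Then $\tA^\top\tb=0$, so $\hat x=\xls=0$ and $\gamma=1$. By Theorem~\ref{thm:mse} and \eqref{eq:couple}, $\EE\|x_l\|^2\le h^2\le2$ for all $l$. The first two lines meet at $y=(0,1/c)^\top$. Projecting onto either line does not increase the distance to $y$. Projecting from one onto the other multiplies this distance by $1-2c^2$.

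Let $q=\lceil(t+4)/(2c)\rceil$ and $k\ge2q+1$. Consider the event that $\|x_{k-2q-1}\|\le2$, that the last $2q+1$ steps use only the first two rows, and that these steps change row at least $q$ times. Given the second condition, the number of changes is binomial with parameters $2q$ and $\frac12$. By Markov's inequality and independence, the event has probability at least $\frac14(1+c)^{-2q-1}$. On it,
\[
\|x_k\|\ge\frac1c-(1-2c^2)^q\Bigl(\frac1c+2\Bigr).
\]
As $c\to0$, the probability bound tends to $\frac14e^{-t-4}>e^{-t-6}$, and the lower bound on $\|x_k\|$ tends to $t+2>t+\sqrt2$. Any sufficiently small $c$ therefore works.
\end{proof}

\section{Comparison with Numerical Results}\label{sec:num}
Theorem~\ref{thm:main} determines the error to leading order whenever $\gamma$ is small compared with $h$. We now show that this is typical for random systems like those tested in \cite{B1}.

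Call a random pair $(\tA,\tb)$ \emph{rotation invariant} if $(O\tA,O\tb)$ has the same law for every orthogonal $O\in\R^{m\times m}$. For example, let $A$ be a fixed matrix multiplied on the left by a Haar orthogonal matrix, let $b=Ax$ with $x$ fixed, and add independent noise, additive or multiplicative, with i.i.d.\ centered Gaussian entries.

\begin{corollary}\label{cor:random}
Consider rotation-invariant systems with $m\to\infty$, whose stable rank $\varrho=\|\tA\|_F^2/\|\tA\|^2$ satisfies $\varrho/\log m\to\infty$ in probability. Then $\mu/r\to1$ and $\mu_-/r\to1$ in probability. If $k$ is chosen, depending on the data, so that $\tau_k=o(h)$, then
\[
\|x_k-\xls\|^2=(1+o_{\PP}(1))\left(\|\hat x-\xls\|^2+r\,\frac{\|\tb-\tA\hat x\|^2}{\|\tA\|_F^2}\right),
\]
where $o_{\PP}(1)$ tends to zero in probability.
\end{corollary}

\begin{proof}
The quantities $\mu,\mu_-,\gamma,\nu$ depend only on $(\tA,\tb)$. To estimate them, we may write $(\tA,\tb)=(OA_0,Ob_0)$ with $O$ Haar distributed and independent of $(A_0,b_0)$, and condition on $(A_0,b_0)$. The $i$th row of $O$ has the law of $z^\top/\|z\|$ for a standard Gaussian $z\in\R^m$. With $y=b_0-A_0A_0^\dagger b_0$ and $\Omega=A_0A_0^\top/\|A_0\|_F^2$, we get
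\[
\frac{\ell_i}{rp_i}=\frac{z^\top(A_0A_0^\dagger/r)z}{z^\top\Omega z},\qquad
\frac{(\tb_i-\tilde a_i^\top\hat x)^2}{\|\tilde a_i\|^2}=\nu\,\frac{(z^\top y)^2/\|y\|^2}{z^\top\Omega z},
\]
where the second expression is zero if $y=0$. Both $\Omega$ and $A_0A_0^\dagger/r$ are positive semidefinite, with trace $1$ and norm at most $1/\varrho$. For any such matrix $Z$ and any $t>0$, \cite[Lemma 1]{LM} gives
\[
\PP\bigl(|z^\top Zz-1|>2\sqrt{t/\varrho}+2t/\varrho\bigr)\le2e^{-t}.
\]
Also, $\PP((z^\top y)^2>2t\|y\|^2)\le2e^{-t}$. Take $t=2\log m$ and a union bound over the rows. This shows that $\mu/r$ and $\mu_-/r$ tend to $1$ in probability, and that $\gamma^2\le5\nu\log m$ with probability tending to one. By Theorem~\ref{thm:mse}, $V=(1+o_{\PP}(1))r\nu$. Since $r\ge\varrho$, we get $\gamma=o_{\PP}(1)h$. Applying \eqref{eq:shell} conditionally on the data, with $t$ fixed and arbitrarily large, finishes the proof.
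\end{proof}

We ran no new experiments, but the formula can be compared with the second row of \cite[Table 2]{B1}, where $E=0$ and $\epsilon$ is standard Gaussian. The experiments there use $m=500$ and $n=300$. The reported value $\tR=11113.545$ matches singular values evenly spaced in $[1,10]$, and we assume this spectrum. Averaged over $\epsilon$, the two terms in Corollary~\ref{cor:random} are
\[
\sum_{i=1}^{300}\sigma_i^{-2}\approx30.4\qquad\text{and}\qquad\frac{300\cdot200}{11113.545}\approx5.4 .
\]
The predicted squared error is thus about $35.8$. The first term has standard deviation about $4.8$ over draws of $\epsilon$. The observed value in \cite{B1} is $38.951$, while the horizon of Theorem~\ref{thm:old}(I) is $514.925$.

\end{document}
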